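# HullLSH: Relative-Error Maximum Inner Product Search in Truly Sublinear Time in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Hashing methods for $c$-approximate maximum inner product search (MIPS) are provably fast only when the query makes a small enough angle with its answer. We remove this assumption in dimension $d\le C\log n$, for every constant $C$. For any $n$ real vectors and any fixed $\gamma,\varepsilon>0$, we build in polynomial expected time an index of size $n^{1+\gamma}$ with query time $n^{1-\sigma}$. With high probability it answers every query with a loss of at most $\varepsilon$ times the gap between the best score and the score of the centroid of the convex hull. The exponent $\sigma>0$ does not depend on norms, angles or bit lengths, and it decays only polylogarithmically in $1/\varepsilon$. This solves $c$-approximate MIPS for every $c<1$ on all queries that give the centroid a nonnegative score, and it solves unsigned MIPS on all queries. Under the Strong Exponential Time Hypothesis (SETH), known hardness results show that neither the bound on the dimension nor the condition on signed queries can be dropped.

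**key words:** maximum inner product search, locality sensitive hashing, relative error, convex geometry

## 1. Introduction and Related Work

Given a set $D$ of $n$ objects in $\mathbb R^d$ and a query $q$, MIPS asks for the object $o^*$ of largest score $\langle o,q\rangle$. The $c$-approximate problem ($c$-AMIP) accepts any object whose score is at least $c$ times the maximum. Lu and Kudo [1] gave a method, AdaLSH, that meets this requirement with a prescribed error rate on every dataset. They measured its running time but did not bound it. We ask when such a guarantee can be had in *truly sublinear* time $n^{1-\Omega(1)}$ with an index of nearly linear size.

Earlier methods with guarantees fall into three classes.

(1) Methods based on locality sensitive hashing (LSH) [1]–[5] treat a score as a product of two norms and a cosine, and they hash by angle. Their query exponents tend to 1 as the cosine between $q$ and $o^*$ tends to 0. A linear change of coordinates does not repair this. For the vertices of a cross-polytope, some query has cosine at most about $d^{-1/2}$ with its answer in every coordinate system. The sketches of [6] need no such assumption, but they save a polynomial factor in time only by losing a polynomial factor in the score.

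(2) Geometric methods need no assumption on angles, but they are designed for fixed $d$. Partition trees take time about $n^{1-1/\lfloor d/2\rfloor}$ [7]. Kernels and polytope approximations have worst-case size $\varepsilon^{-\Theta(d)}$ [8]–[10], which exceeds $n$ when $d$ is a large multiple of $\log n$.

(3) Methods for dimension $C\log n$ treat discrete or axis-parallel problems. Examples are batches of Boolean inner product queries [11], orthogonal range searching [12] and partial match [13].

Under SETH, constant-factor approximation is hard in dimension $\omega(\log n)$ [14]. To our knowledge, the case of real vectors in dimension $C\log n$ was open. We settle it with a method called HullLSH, which replaces the Euclidean norm by the shape of the convex hull of $D$. Table 1 gives a comparison.

**Table 1** Worst-case bounds for relative error in dimension $C\log n$, with $C$ large.

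| Methods | Index size | Query time |
|---|---|---|
| Angle-based LSH [2]–[5] | polynomial | $n^{1-o(1)}$ |
| AdaLSH [1] | nearly linear | no sublinear bound known |
| Partition trees [7] | nearly linear | $n^{1-O(1/d)}$ |
| Kernels [8] | no compression | linear |
| HullLSH (unsigned, or centroid score $\ge0$) | $n^{1+\gamma}$ | $n^{1-\Omega(1)}$ |

HullLSH has two features.

1. **Its guarantee is affine invariant.** The loss is at most $\varepsilon\langle o^*-z,q\rangle$, where $z$ is the centroid of the hull. The saving in the query exponent is $1/\mathrm{poly}(C,1/\gamma,\log(1/\varepsilon))$ for $\varepsilon\ge\exp(-(\log n)^{1/6})$ (Theorem 1). For unsigned search with fixed $\gamma$ and $\varepsilon$, the saving is $\Omega(1/(C\log 2C))$ (Theorem 2).
2. **Its range of dimensions is the largest possible under SETH.** With polynomial preprocessing, unsigned $c$-AMIP has truly sublinear query time for $d=O(\log n)$ and not for $d=\omega(\log n)$ (Sect. 4).

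Several ingredients come from earlier work. Lemma 4 is an algorithmic form of Milman's M-ellipsoid theorem in the regular version due to Pisier [15], and its iteration is modelled on Milman's. Rothvoss and Venzin [16] used such coverings to transfer a Euclidean lattice algorithm to other norms. The convex program in Lemma 2 follows Dadush and Vempala [17]. Covering estimates like Lemma 3 are due to Vritsiou [18], and summing independent points is an idea used in [19]. Controlling a maximum by a high moment follows Barvinok [10]. Our contribution is the search structure and its analysis.

## 2. Preliminaries

### 2.1 Notations and Problem Setting

Let $K$ be the convex hull of $D$, and let $z$ be its centroid with respect to volume in its affine hull. Write $I(x)=\langle x,q\rangle$ and $I^*=I(o^*)$. Our goal is an object $\hat o$ with
$$I^*-I(\hat o)\le\varepsilon\,(I^*-I(z)).\tag{1}$$
*Unsigned* search is the problem for $D\cup-D$, whose centroid is $0$.

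We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball and $g$ for a standard Gaussian vector. For a convex body $A$ we use:

- the support function $h_A(y)=\max_{x\in A}\langle x,y\rangle$;
- the polar $A^\circ=\{y:h_A(y)\le1\}$;
- the Gaussian width $w(A)=\mathbb E\,h_A(g)$;
- the norm $\|\cdot\|_A$ with unit ball $A$, when $A=-A$.

A *cell* of a matrix $G$ is a closed set $\{x:\ell\le Gx\le\ell+\mathbf 1\}$ with $\ell$ an integer vector. A point $x$ is assigned to the cell with $\ell=\lfloor Gx\rfloor$.

Logarithms are natural, and hidden constants are absolute unless stated otherwise. We pad with zeros so that $d=\lceil C\log n\rceil$. All lemmas apply in any dimension up to $d$. We count operations on real numbers, including rounding, elementary functions and Gaussian sampling.

### 2.2 Brief Review of AdaLSH

AdaLSH sorts the objects into rings by norm and projects their directions onto Gaussian lines. An object becomes a candidate when it falls in the query's window on at least half of the lines. The windows grow in rounds, at rates set by the norms of the rings.

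We keep Gaussian windows and the use of rounds. However, we also partition the *queries*, and we choose the coordinates anew in each round.

### 2.3 Known Results

**(F1)** (Pisier [15, Chaps. 2–3]) Let $N$ be a norm with dual $N^*$ and $\|x\|\le N(x)\le R\|x\|$. For every square matrix $s$,
$$\mathbb E N^*(sg)\le O(\log 2R)\cdot\sup\{\operatorname{tr}(s^Tv):\mathbb E N(vg)\le1\}.$$

**(F2)** ([20, Theorem 9.1.1]) If $\Gamma$ is a standard Gaussian matrix with $k$ rows and $A=-A$, then $\mathbb E\sup_{x\in A}\big|\|\Gamma x\|-\sqrt k\|x\|\big|=O(w(A))$.

**(F3)** (Urysohn; see [15]) A convex body $A\subset\mathbb R^k$ has $\operatorname{vol}(A)^{1/k}=O(w(A)/k)$.

**(F4)** A log-concave density $f$ on $\mathbb R^d$ with mean $0$ has $f(0)\ge e^{-d}\sup f$ [21]. A convex body with centroid $0$ satisfies $-K\subset dK$ (Minkowski–Radon).

**(F5)** We use three algorithms.

- The hull of $n'\le2n$ points can be mapped affinely to lie between $B$ and $2dB$ in time $n'\,\mathrm{poly}(d)$ [22]. For a symmetric hull the map can be taken linear.
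- Such a body can be sampled to total variation error $1/\mathrm{poly}(d)$ with $\mathrm{poly}(d)$ membership tests [23].
- A linear program (LP) with $O(d)$ variables and $n'$ constraints takes expected time $O(d^2n')+e^{O(\sqrt{d\log d})}\le n'n^{o(1)}$ [24].

**(F6)** ([25]) Unit vectors with inner product $r$ lie on the same side of a random hyperplane with probability $f(r)=1-\arccos(r)/\pi$. On $[-\frac12,\frac12]$ we have $f\ge\frac13$ and $0.4\le(\log f)'\le1.2$.

## 3. HullLSH

### 3.1 The Overview

The main step uses $O(m)$ windows to cut both the objects and the possible queries into $e^{O(m)}$ cells. Within each pair of cells, the relevant cosine is smaller than the relative score only by a factor $O((d/m)\log(2d/m))$. This factor is a constant when $m$ and $d$ are both proportional to $\log n$, so ordinary LSH becomes effective.

Two further steps give the full guarantee. A preliminary grouping removes the asymmetry of the hull. A recursion on the hash buckets halves the range of the scores in each round.

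### 3.2 Basics

**Lemma 1.** Let $A$ be a symmetric convex body with $w(A)\le\omega$. Let $0<\beta<1$ and $M=(\beta\sqrt k/\omega)\Gamma$, with $\Gamma$ as in (F2). With probability at least $1-\beta$:

(i) every $x\in A$ with $\|Mx\|_\infty\le1$ has $\|x\|=O(\omega/(\beta\sqrt k))$;

(ii) every translate of $A$ meets at most $e^{O(k)}$ cells of $M$.

*Proof.* By Markov's inequality, the supremum in (F2) is $O(\omega/\beta)$ with probability at least $1-\beta/2$. If $\|Mx\|_\infty\le1$, then $\|\Gamma x\|\le\omega/\beta$. This gives (i).

The number of cells in (ii) is at most the volume of $MA+[-1,1]^k$. We have $\mathbb E\,w(MA)\le(\beta\sqrt k/\omega)\sqrt k\,w(A)\le\beta k$. So $w(MA)\le2k$ with probability at least $1-\beta/2$. The cube has width at most $k$, and (F3) gives (ii). ∎

**Lemma 2.** Let $N$ be as in (F1), with $R$ and $1/\beta$ at most $\mathrm{poly}(d)$. Using $\mathrm{poly}(d)$ operations and evaluations of $N$ and its subgradients, we can find with probability at least $1-\beta$ a matrix $v$ such that
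$$\mathbb EN(vg)\le1,\qquad\mathbb EN^*(v^{-T}g)=O(d\log2R).$$

*Proof.* The function $\ell(v)=\mathbb EN(vg)$ is a norm on matrices. It is unchanged by orthogonal factors on the right. Moreover $\ell(v)=\Omega(\|v\|_F)$, and $g\mapsto N(vg)$ is $R\|v\|_F$-Lipschitz. Gaussian concentration and a net of the unit sphere of $\ell$ therefore show the following. With probability at least $1-\beta$, an average $\tilde\ell$ over $\mathrm{poly}(d)$ samples is within a factor $1\pm\frac1{4d}$ of $\ell$ on all matrices.

Maximize $\log\det v$ over positive definite $v$ with $\tilde\ell(v)\le1-\frac1{4d}$, up to additive error 1. The feasible set has polynomially related inner and outer radii, so the ellipsoid method takes $\mathrm{poly}(d)$ steps. Then $\ell(v)\le1$. An invertible $s$ with $\ell(s)\le1$ becomes feasible after an orthogonal factor and scaling by $1-\frac1{2d}$. Hence $|\det s|=O(\det v)$ whenever $\ell(s)\le1$.

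Now let $\ell(s)\le1$, and choose an orthogonal $U$ that makes $P=v^{-1}sU$ positive semidefinite. The matrix $(dv+sU)/(d+1)$ has $\ell$-norm at most 1. Its determinant is at least $e^{-1}(1+\operatorname{tr}P/d)\det v$. Thus $\operatorname{tr}(v^{-1}s)\le\operatorname{tr}P=O(d)$, and (F1) finishes the proof. ∎

**Lemma 3.** Let $K$ have centroid $0$, let $S=K\cap-K$, and let $0<\xi\le\frac12$. There is $t=O(\xi^{-2}\log(1/\xi))$ such that every subset of $K$ whose pairwise $\|\cdot\|_S$-distances exceed $t$ has at most $e^{2\xi d}$ points.

*Proof.* Choose an integer $r=O(\xi^{-1}\log(1/\xi))$ with $\log(e(r+1))\le\xi r$. Let $X_1,\dots,X_{r+1}$ be independent and uniform in $K$. Their sum has a log-concave density $f$ with mean $0$, supported in $(r+1)K$. By (F4),
$$\Pr[X_1+\dots+X_r\in-K]=f(0)\operatorname{vol}K\ge(e(r+1))^{-d}\ge e^{-\xi rd}.$$
On this event $-X_i\in(r-1)K+K=rK$ for every $i\le r$. By independence, $P=K\cap-rK$ has volume at least $e^{-\xi d}\operatorname{vol}K$. Also $P\subset rS$.

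Put $t=2r/\xi$. For the points $x$ of a separated subset, the sets $\xi x+P$ are disjoint and lie in $(1+\xi)K$. So there are at most $(1+\xi)^de^{\xi d}\le e^{2\xi d}$ of them. ∎

### 3.3 Fundamental Relationships

In this subsection $m$ is an integer with $\log d\le m\le d$.

**Lemma 4.** Let $A$ be a full-dimensional hull of a symmetric set of $n'\le2n$ points, and let $Q=A^\circ$. In expected time $n'n^{o(1)}$ we can compute matrices $G,H$ with $O(m)$ rows and an invertible matrix $u$. With probability at least $0.9$ they have the following properties, for some $T\ge1$ with $T=O((d/m)\log(2d/m))$.

(a) If $x\in A$ and $\|Gx\|_\infty\le1$, then $\|ux\|\le1$. If $y\in Q$ and $\|Hy\|_\infty\le1$, then $\|u^{-T}y\|\le T$.

(b) A set whose differences lie in $A$ meets at most $e^{O(m)}$ cells of $G$. The same holds for $Q$ and $H$.

*Proof.* We add rows to $G$ and $H$ in stages. Let $A_j$ and $Q_j$ be the subsets of $A$ and $Q$ on which all rows of the first $j$ stages have absolute value at most 1. We maintain $u_j$ and $R_j$ with
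$$\|u_jx\|\le1\ \text{ on }A_j,\qquad\|u_j^{-T}y\|\le R_j\ \text{ on }Q_j.$$
By (F5) we can start with $R_0=2d$.

A stage has parameters $k$ and $\beta$. Put $N(x)=\max\{\|u_jx\|,h_{Q_j}(x)\}$, which one LP evaluates together with a subgradient. Then $\|u_jx\|\le N(x)\le R_j\|u_jx\|$. Moreover $N\le1$ on $A_j$, because $A_j\subset Q^\circ$, and $N^*\le1$ on $Q_j$. Lemma 2, applied in the coordinates $u_jx$, gives $v$ with
$$w(v^TQ_j)\le1,\qquad w(v^{-1}A_j)=O(d\log2R_j).$$
Apply Lemma 1 to these two bodies, obtaining $M'$ and $M$ respectively. Append $M'v^T$ to $H$ and $Mv^{-1}$ to $G$. Let $u_{j+1}$ be $v^{-1}$ divided by the radius that Lemma 1(i) gives for $v^{-1}A_j$. Except with probability $3\beta$, the invariant holds with
$$R_{j+1}=O\!\left(\frac{d\log2R_j}{\beta^2k}\right).\tag{2}$$

Let $R_*=(\kappa d/m)^4$ for a large constant $\kappa$. While $R_j>R_*$, use
$$k=\lceil m/\log R_j\rceil,\qquad\beta=1/(200\log R_j).$$
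Then (2) is $O((d/m)\log^4R_j)\le\sqrt{R_j}$, so we may set $R_{j+1}=\sqrt{R_j}$. The values $\log R_j$ halve at each stage and exceed 1. Hence $\sum_j1/\log R_j\le2$, and there are $O(\log d)$ stages. These stages use $O(m)$ rows and fail with total probability at most $0.03$.

Once $R_j\le R_*$, run one last stage with $k=m$ and $\beta=1/50$. It fails with probability at most $0.06$, and (2) gives (a).

For (b), consider the part of the set that lies in one cell of the first $j$ stages. Its differences lie in $A_j$, so it is contained in a translate of $A_j$. By Lemma 1(ii), the next stage cuts it into $e^{O(k)}$ cells. Multiply these bounds over the stages. The argument for $H$ is the same. ∎

**Lemma 5.** For any $X\subset D$ we can build, in expected time $|X|e^{O(m)}n^{o(1)}$, a *filter* of size $|X|e^{O(m)}$. It consists of subsets of $X$ called buckets, and each object lies in $e^{O(m)}$ of them. Given $(y,\theta,W)$, it selects $e^{O(m)}$ buckets in time $e^{O(m)}$.

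Suppose that $\theta$ and all scores $\langle o,y\rangle$, $o\in X$, lie in an interval of length $W$. For $o\in X$ put $\Delta=\langle o,y\rangle-\theta$.

(a) If $\Delta\ge0$, then $o$ lies in a selected bucket with probability at least $\frac12$.

(b) The expected number of selected buckets containing $o$ is at most $2\exp(m\Delta/(16TW))$ if $\Delta\ge0$, and at most $2\exp(m\Delta/(50TW))$ if $\Delta<0$.

*Proof.* **Cells.** Fix $o_1\in X$ and work in the span $V$ of $X-o_1$. Let
$$P=\{y\in V:|\langle o-o_1,y\rangle|\le1\text{ for all }o\in X\}.$$
Apply Lemma 4 with $Q=2P$ and $A=\frac12\operatorname{conv}(\pm(X-o_1))$. The differences of $P$ lie in $Q$, and those of $X/4$ lie in $A$.

Partition $X$ according to the cell of $G$ assigned to $(o-o_1)/4$, and choose an object $a$ in each part. List the cells of $H$ that meet $P$, and choose a point $b\in P$ in each. To make this list, extend the labels one coordinate at a time, finding the range of the next coordinate by two LPs. Every feasible prefix extends to a full label, so $e^{O(m)}$ LPs suffice.

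If a count exceeds the bound of Lemma 4(b), or if some object has $\|u(o-a)\|>4$, we stop and leave the filter empty.

**Query.** Let $y'$ be the projection of $y/W$ to $V$. Under the hypothesis, $y'\in P$. The query looks up the point $b$ of the cell assigned to $y'$. It selects nothing if that cell is not listed or if $\|u^{-T}(y'-b)\|>T$. When Lemma 4 succeeds, none of the checks so far fails.

For each pair $(a,b)$ define
$$\phi(o)=\tfrac1{10}\big(u(o-a),\ \langle o-a,b\rangle\big),\qquad\psi(y)=\tfrac1{2T}\big(u^{-T}(y'-b),\ 1\big).$$
Since $|\langle o-a,b\rangle|\le2$, the checks ensure $\|\phi\|\le\frac12$ and $\|\psi\|\le1$. Also
$$\langle\phi(o),\psi(y)\rangle=\frac{\langle o,y\rangle-\langle a,y\rangle}{20TW}.\tag{3}$$
As in [3], extend $\phi$ and $\psi$ to unit vectors using two different extra coordinates. This preserves (3).

**Tables.** For each pair $(a,b)$, store the part of $a$ in $3^m$ independent tables. Each table is keyed by the signs of the extended $\phi(o)$ on $m$ random hyperplanes.

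For each $a$, the query computes $r_a=(\theta-\langle a,y\rangle)/(20TW)$. Under the hypothesis $|r_a|\le\frac12$; otherwise it skips the part. It then selects the bucket of the extended $\psi(y)$ in each of the first $L=\lceil f(r_a)^{-m}\rceil\le3^m$ tables.

By (3) and (F6), an object $o$ collides in one table with probability $f(r_a+\Delta/(20TW))^m$. Since $L\le2f(r_a)^{-m}$, the bounds on $(\log f)'$ give (b). A failed check selects nothing, so (b) holds whether or not Lemma 4 succeeds. For $\Delta\ge0$, the probability of selection is at least $0.9(1-1/e)>\frac12$. ∎

### 3.4 The Indexing Phase

Fix $C\ge1$ and $0<\gamma\le\frac12$. Let $\exp(-(\log n)^{1/6})\le\varepsilon\le\frac12$, and let $n$ be large in terms of $C$ and $\gamma$. Take $t$ from Lemma 3 with $\xi=\gamma/(16C)$. Define
$$\Lambda=\frac C\gamma\log\frac C{\gamma\varepsilon},\qquad W_j=(4t+1)2^{-j}.$$
Let $J$ be the least integer with $W_J\le\varepsilon/4$, so that $J=O(\log(C/\gamma\varepsilon))$. With a large constant $\kappa_1$ and then a small constant $\kappa_2$, set
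$$m=\Big\lfloor\frac{\gamma\log n}{\kappa_1J}\Big\rfloor,\quad p=\Big\lfloor\frac{\kappa_2d}{(\Lambda\log\Lambda)^4}\Big\rfloor,\quad\rho=\frac{\sqrt{p/d}}{11},\quad\eta=\frac{\rho\varepsilon}{16m}.$$
Then $\log d\le m\le d$ and $1\le p\le d$. We also have $\eta\le\rho W_j/(2m)$ for $j\le J$, and
$$\frac{m\rho}{100T}\ge p\Big(1+2\log\frac1\rho\Big).\tag{4}$$
Indeed, as $p=121\rho^2d$, inequality (4) says $\rho(1+2\log(1/\rho))\le m/(12100\,Td)$. The right side is $\Omega(1/(\Lambda^2\log\Lambda))$. The left side is smaller once $\kappa_2$ is small enough.

**Step 1: coordinates.** Work in the affine hull of $D$ and round $K$ by (F5). By (F4),
$$2B\subset K-K\subset(d+1)(K-z).$$
Average $\mathrm{poly}(d)\log(2/\delta)$ samples from $K$. With probability at least $1-\delta/2$, the average is within $1/(2(d+1))$ of $z$. Move the origin to this average and scale by $d+1$. Then
$$B\subset K\subset8d^2B,\qquad\|z\|\le\tfrac12.\tag{5}$$
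Queries are projected and transformed by the inverse transpose. All scores then shift by a common amount, so (1) is unaffected.

**Step 2: groups.** Let $S=K\cap-K$; two LPs evaluate its norm. Take the objects in turn. An object joins the group of a leader within $\|\cdot\|_S$-distance $2t$ if there is one, and otherwise becomes a leader.

By (5), $(K-z)\cap(z-K)\subset2S$. So Lemma 3, applied to $K-z$, bounds the number of leaders by $e^{2\xi d}\le n^{\gamma/4}$. We abort if this bound is exceeded.

**Step 3: trees.** Each group is a node of level 0. A node $X$ of level $j<J$ gets an independent filter from Lemma 5. For each nonempty bucket $Y$, we store the averages over $Y$ of all monomials of degree at most $2p$. There are $e^{O(p\log(1/\rho))}=e^{O(m)}$ of these, by (4).

We then split $Y$ into two parts. Let $F_1,F_2,\dots$ be an orthonormal basis, under the uniform distribution on $Y$, of the polynomial functions of degree at most $p$. There are at most $\binom{d+p}p\le(2ed/p)^p$ of them. The *core* of $Y$ consists of the objects with
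$$\sum_iF_i(o)^2\le(2e^2d/p)^p,$$
and the rest is the *fringe*. By Markov's inequality, the fringe has at most $e^{-p}|Y|$ objects. By Cauchy–Schwarz, every polynomial $F$ of degree at most $p$ satisfies
$$F(o)^2\le(2e^2d/p)^p\operatorname{avg}_YF^2\quad\text{for all }o\text{ in the core.}\tag{13}$$
The core, if nonempty, becomes a node of level $j+1$.

We build $O(2^J(d\log(d/\eta)+\log(2/\delta)))$ independent copies of Step 3.

### 3.5 The Query Phase

If the transformed query is $0$, every object is optimal. Otherwise we run Algorithm 1. To *scan* an object is to compute its score with $q$ and keep it if it is the best so far. The vectors $y$ lie on a fixed grid of spacing $\eta/(24d^{5/2})$, so rounding changes no score by more than $\eta/3$.

**Algorithm 1: Query phase of HullLSH**

1. For each $\tau=\|q\|(1+\eta/3)^i\le16d^2\|q\|$ with $i\ge0$, round $q/\tau$ to a grid point $y$.
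2. For each such $y$ and each copy, make one *trial*. A trial calls Visit$(X,0)$ on every group $X$ whose leader has $y$-score at least $-2t$. It is cut off after $6^{J+1}e^{-p}n$ scans in lines (c) and (d).
3. Return the best object scanned.

Visit$(X,j)$:

- (a) If $j=J$, scan one object of $X$ and return.
- (b) Query the filter of $X$ with $(y,1-\eta,W_j)$. For each selected nonempty bucket $Y$, compute $\mu=\operatorname{avg}_{o\in Y}(1-\langle o,y\rangle)^{2p}$ from the stored averages.
- (c) If $\mu>2(\rho W_j)^{2p}$, scan all of $Y$.
- (d) Otherwise scan the fringe of $Y$, and call Visit$(\cdot,j+1)$ on its core if the core is nonempty.

### 3.6 Performance Analysis

**Theorem 1.** Fix $C\ge1$ and $0<\gamma\le\frac12$, and let $n$ be sufficiently large. Let $D$ be any set of $n$ points in dimension at most $C\log n$. Let $\exp(-(\log n)^{1/6})\le\varepsilon\le\frac12$ and $0<\delta<1$.

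HullLSH has size $n^{1+\gamma}\log(2/\delta)$, expected construction time $n^{2+\gamma}\log(2/\delta)$ and query time $n^{1-\sigma}\log(2/\delta)$, where
$$\sigma=\Omega\!\left(\frac C{(\Lambda\log\Lambda)^4}\right),\qquad\Lambda=\frac C\gamma\log\frac C{\gamma\varepsilon}.$$
With probability at least $1-\delta$, it satisfies (1) for all queries simultaneously.

*Proof.* Assume (5). Call a grid point $y$ *calibrated* if $1-\eta\le h_K(y)\le1$. We first analyze one trial for a fixed calibrated $y$, ignoring the cutoff. The *slack* of an object $o$ is $1-\langle o,y\rangle\ge0$.

**Invariant.** We claim that all objects in a visited node of level $j$ have slack at most $W_j$.

For $x\in S$ we have $|\langle x,y\rangle|\le1$. So scores within a group differ from the leader's score by at most $2t$. Hence a visited group has slacks at most $4t+1=W_0$, and a skipped group has only negative scores.

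If a core is visited in line (d), apply (13) to $F(o)=(1-\langle o,y\rangle)^p$. Every slack in the core is then at most
$$\sqrt{2e^2d/p}\cdot2^{1/(2p)}\rho W_j\le\frac{2e}{11}W_j\le W_{j+1}.$$
This proves the claim. In particular, the hypothesis of Lemma 5 holds at every visited node.

**Success.** The best object for $y$ has score at least $1-\eta$, so its group is visited. At each level it lies in a selected bucket with conditional probability at least $\frac12$. It is then either scanned or passed to a node of the next level. At level $J$, every object has slack at most $\varepsilon/4$. So with probability at least $2^{-J}$, the trial scans an object of slack at most $\varepsilon/4$.

**Work.** Consider a visited node $X$ of level $j<J$. Every object has $\Delta\le\eta$. By Lemma 5(b), it lies in at most $2e^{1/32}<3$ selected buckets in expectation. Hence the visited nodes of level $j$ have expected total size at most $3^jn$. The fringes scanned at $X$ have expected total size at most $3e^{-p}|X|$.

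Call an object of $X$ *far* if its slack exceeds $\rho W_j$. A far object has $\Delta\le-\rho W_j/2$. By Lemma 5(b) and (4), its expected number of selected buckets is at most
$$2e^{-m\rho/(100T)}\le2e^{-p}\rho^{2p}.$$
If a fraction $\alpha$ of a bucket is far, the invariant gives $\mu\le(\rho W_j)^{2p}+\alpha W_j^{2p}$. So a bucket scanned in line (c) has $\alpha>\rho^{2p}$. Its size is then at most $\rho^{-2p}$ times its number of far objects. These buckets therefore have expected total size at most $2e^{-p}|X|$.

Summing over the levels, lines (c) and (d) scan at most $3^{J+1}e^{-p}n$ objects in expectation. By Markov's inequality, the cutoff intervenes with probability at most $2^{-J-1}$. Thus a trial succeeds with probability at least $2^{-J-1}$.

**All queries.** Calibrated points lie in $B$, so there are $(d/\eta)^{O(d)}$ of them. By the choice of the number of copies, with probability at least $1-\delta/2$ each of them succeeds in some copy. Assume this.

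For a query $q\ne0$, (5) gives $\|q\|\le I^*\le8d^2\|q\|$. So some $\tau$ has $1-2\eta/3\le I^*/\tau\le1-\eta/3$, and its grid point is calibrated. The object found for that point has score at least
$$(1-\varepsilon/4-\eta/3)\tau\ge(1-\varepsilon/2)I^*.$$
Also $I(z)\le\|q\|/2\le I^*/2$. Together these prove (1).

**Resources.** Each level multiplies by $e^{O(m)}$ both the number of stored occurrences of an object and the number of visited nodes. For large $\kappa_1$ we have $e^{O(mJ)}\le n^{\gamma/4}$. So one copy has size at most $n^{1+\gamma/2}$ and is built in expected time $n^{1+\gamma/2+o(1)}$. For any $y$, a trial costs at most $n^{\gamma/2}$ beyond the scans counted by the cutoff. Step 2 solves $O(n^{1+\gamma/4})$ LPs with $n$ constraints each, and this dominates the construction time.

The remaining factors are $6^J$, the number of copies, the number of values of $\tau$ and powers of $d$. Their product is at most $\exp(O((\log n)^{1/6}))\log(2/\delta)$, with a constant depending on $C$ and $\gamma$. On the other hand, $p\ge(\log n)^{1/3-o(1)}$. The query time is therefore at most $(ne^{-p/2}+n^\gamma)\log(2/\delta)$. Take $\sigma=p/(3\log n)$. ∎

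For unsigned search, a single round gives a better dependence on $C$ and a faster construction.

**Theorem 2.** Suppose in addition that $D=-D$ and that $\varepsilon$ is fixed. Then the conclusions of Theorem 1 hold with expected construction time $n^{1+\gamma}\log(2/\delta)$ and
$$\sigma=\Omega\!\left(\frac{\varepsilon\gamma^2}{C\log(C/\gamma)}\right).$$

*Proof.* Here $z=0$, and (F5) alone gives (5). Put $\eta=\varepsilon/8$ and $m=\lfloor\gamma\log n/\kappa_1\rfloor$. Each copy is a single filter on $D$.

A calibrated $y$ has all scores in $[-1,1]$. A trial queries the filter with $(y,1-\eta,2)$ and scans the selected buckets until it meets an object of slack at most $\varepsilon/4$. By Lemma 5(b), the expected number of selected occurrences of objects with larger slack is at most $E=2n\exp(-m\varepsilon/(800T))$. Cut the trial off after $4E+1$ scans. By Lemma 5(a) and Markov's inequality, it succeeds with probability at least $\frac14$.

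Use $O(d\log(d/\eta)+\log(2/\delta))$ copies, and treat all queries as in Theorem 1. Finally, $T=O((C/\gamma)\log(C/\gamma))$. ∎

**Corollary 1.** Fix $0<c<1$ and $\lambda\ge1$. In dimension $O(\log n)$, an index of size $n^{1+\gamma}$ with truly sublinear query time returns, with high probability, an object with $I^*-I(\hat o)\le(1-c)|I^*|$ for every query such that $I^*-I(z)\le\lambda|I^*|$. In particular, it solves $c$-AMIP for:

- every query with $I(z)\ge0$;
- every query whose scores are all nonnegative;
- every query, if the hull has its centroid at the origin;
- every query of unsigned search.

*Proof.* Apply Theorem 1 with $\varepsilon=\min\{\frac12,(1-c)/\lambda\}$ and $\delta=1/n$, after decreasing $\gamma$ slightly to absorb the factor $\log(2/\delta)$. In each listed case $I(z)\ge0$, so $\lambda=1$ suffices. ∎

By (1), the answer is also exact whenever every non-optimal score is more than $\varepsilon(I^*-I(z))$ below $I^*$.

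## 4. Limits of the Guarantee

Chen [14, Theorems 1.5 and 1.14] proved that, under SETH, neither of the following problems on two sets of $n$ vectors can be solved in time $n^{2-\Omega(1)}$:

- approximating the largest inner product within a constant factor, for $0/1$ vectors in any dimension between $\omega(\log n)$ and $n^{o(1)}$;
- computing it exactly, for integer vectors with $O(\log n)$-bit entries in dimension $2^{O(\log^*n)}$.

A standard splitting argument turns these results into bounds for indexes. We assume SETH for randomized algorithms.

**Proposition 1.** Fix $0<c<1$. Under SETH, no index with polynomial construction time and query time $n^{1-\Omega(1)}$ solves $c$-AMIP, with success probability $2/3$ per query, in either of these settings:

(i) data and queries in $\{0,1\}^{d(n)}$, where $\omega(\log n)\le d(n)\le n^{o(1)}$;

(ii) integer vectors with $O(\log n)$-bit entries in dimension $\lceil\log n\rceil$, for all queries with $I^*>0$.

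*Proof.* Suppose that construction takes time $n^a$, with $a\ge1$, and that a query takes time $n^{1-\sigma}$. Split one of the two sets into parts of size $n'=n^{1/(2a)}$. Build $O(\log n)$ indexes for each part, and query them with every vector of the other set. Up to logarithmic factors, the total time is $n^{3/2}+n^{2-\sigma/(2a)}$.

In case (i), this approximates the largest inner product in dimension $d(n')=\omega(\log n)$.

In case (ii), store the vectors $(o,1)$ and ask the queries $(q,-\tau)$, padded with zeros. Some returned score is positive exactly when some $\langle o,q\rangle$ exceeds $\tau$. Binary search over the integers $\tau$ then finds the exact maximum.

Both conclusions contradict Chen's theorems. ∎

In case (i), signed and unsigned search coincide. So the dimension range in Corollary 1 cannot be enlarged. Case (ii) shows that some condition on signed queries, such as our bound on $\lambda$, is necessary even in logarithmic dimension.

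## 5. Conclusion

In logarithmic dimension, relative-error MIPS can be solved in truly sublinear time with an index of size $n^{1+\gamma}$, whatever the norms and angles of the objects. The guarantee covers all unsigned queries and all signed queries that give the centroid of the hull a nonnegative score. Under SETH, it cannot be extended to higher dimensions or to all signed queries.

The results are asymptotic. The savings in the exponent are small, and we make no claim about practical speed. The best dependence of $\sigma$ on $C$ and $\varepsilon$ remains open.
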